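\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A short proof of the formula for the modulus of a conically averaged
matrix, with applications to angles between two subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

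\begin{abstract}
\noindent
Luo, Song and Wang showed that a single limit of resolvent eigenvalues decides
whether a matrix $A$ is conically averaged and determines its modulus. We give
a short proof from the definitions. Each side of their equivalence forces
$\Id-A$ to be monotone, and a monotone matrix is the orthogonal direct sum of a
zero block and an invertible block. The limit and the modulus can both be read
off the invertible block. This also gives a formula without a limit, and the
other two characterizations of Luo, Song and Wang follow at once. Their
formulae for the Dixmier and Friedrichs angles receive self-contained proofs as
well.
\end{abstract}

{\small
\noindent\textbf{2020 Mathematics Subject Classification:}
Primary 47H09, 47H05; Secondary 15A18.

\noindent\textbf{Keywords:} Conically averaged matrix, Dixmier angle,
Friedrichs angle, modulus of conical averagedness, monotone matrix.
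}

\section{Introduction}

In this note,
\[
\RR^n\ (n\geq1)\text{ carries the Euclidean inner product }\scal{\cdot}{\cdot}
\text{ and norm }\|\cdot\|,
\]
and $M_n(\RR)$ is the space of real $n\times n$ matrices. We write $\Id$ for
the identity on any subspace, $L_S:=(L+L^\top)/2$ for the symmetric part of
$L$, and $\lambda_{\min}$, $\lambda_{\max}$ for the extreme eigenvalues of a
symmetric matrix. We agree that $1/(+\infty)=0$ and $\inf\varnothing=+\infty$.

\begin{definition}[{\cite{BDP,BMW,LSW}}]
Let $T\colon\RR^n\to\RR^n$ and $k\geq0$. We call $T$ conically $k$-averaged if
$T=(1-k)\Id+kN$ for a nonexpansive (that is, $1$-Lipschitz) mapping $N$. The
modulus $k(T)$ is the infimum of all such $k$, and $T$ is conically averaged if
$k(T)<+\infty$.
\end{definition}

Bauschke, Bendit and Moursi \cite{BBM} introduced the modulus for averaged
mappings. Luo, Song and Wang \cite{LSW} extended it to the conical setting and
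computed it for every $A\in M_n(\RR)$ in terms of
\[
\varphi_A(\varepsilon):=
\lambda_{\min}\Big(\big(((1+\varepsilon)\Id-A)^{-1}\big)_S\Big).
\]
Since $A$ has finitely many eigenvalues, $\varphi_A(\varepsilon)$ is defined
for all small $\varepsilon>0$. Their main result \cite[Theorem~4.13]{LSW} is
Theorem~\ref{t:main} below.

The proof in \cite{LSW} is by approximation. It first relates the modulus to
the comonotone value in order to settle the case where $\Id-A$ is invertible
(Propositions~3.8 and 4.5 and Theorem~4.6 there). It then shows that
$k(A-\varepsilon\Id)\to k(A)$, using a perturbation bound and a comparison of
upper and lower limits (Lemmas~2.11 and 4.10). The converse implication takes
another passage to the limit. Two further characterizations of conically
averaged matrices are proved by separate arguments.

\emph{Our aim is to prove the theorem without this approximation. The singular
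part of $((1+\varepsilon)\Id-A)^{-1}$ splits off as a block
$\varepsilon^{-1}\Id$, which does not affect the smallest eigenvalue. Thus no
continuity property of the modulus is needed, and the invertible case needs no
separate treatment. The same splitting gives all three characterizations.}

The splitting itself is classical. Monotone matrices have range orthogonal to
kernel (see \cite[Fact~2.7]{BWY}), and the block form of such matrices is
textbook material \cite{Meyer}; Luo and Tseng \cite{LT} give a related
factorization. The link between cocoercivity of a linear operator and strong
monotonicity of its inverse is also known \cite[Proposition~5.1]{BWY}. Our
contribution is to use the splitting to evaluate the limit of $\varphi_A$.
Citations serve only to give credit, as no proof below depends on them. We do
not treat the results of \cite{LSW} on nonlinear mappings.

Section~\ref{s:aux} contains two elementary lemmas. Section~\ref{s:lin} proves
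the theorem and draws its consequences for matrices. Section~\ref{s:angle},
which is not needed for the theorem, deals with angles between subspaces.

\section{Auxiliary results}\label{s:aux}

Only $\Id$ is conically $0$-averaged, and it is conically $k$-averaged for
every $k>0$ too. So it suffices to consider $k>0$ in the definition of the
modulus. The first lemma is the linear case of \cite[Corollary~3.5]{BMW}.

\begin{lemma}\label{l:coco}
Let $A\in M_n(\RR)$, $B:=\Id-A$ and $k>0$. Then $A$ is conically $k$-averaged
if and only if
\begin{equation}\label{e:coco}
(\forall z\in\RR^n)\quad \|Bz\|^2\leq 2k\scal{z}{Bz}.
\end{equation}
\end{lemma}

\begin{proof}
The only candidate for $N$ is $\Id-B/k$. Expand $\|z-Bz/k\|^2\leq\|z\|^2$.
\end{proof}

A matrix $B$ is \emph{monotone} if $\scal{z}{Bz}\geq0$ for all $z$.

\begin{lemma}[splitting]\label{l:split}
Let $B\in M_n(\RR)$ be monotone and put $Y:=(\ker B)^\perp$. Then
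\[
B=0\oplus C\quad\text{on}\quad\RR^n=\ker B\oplus Y,
\]
where $C:=B|_Y\colon Y\to Y$ is invertible.
\end{lemma}

\begin{proof}
Let $u\in\ker B$ and $z\in\RR^n$. For every $t\in\RR$,
\[
0\leq\scal{z+tu}{B(z+tu)}=\scal{z}{Bz}+t\scal{u}{Bz},
\]
so $\scal{u}{Bz}=0$. Hence $B$ maps into $Y$. Its restriction to $Y$ is
injective, and therefore invertible.
\end{proof}

\section{Conically averaged matrices}\label{s:lin}

For a linear mapping $L$ of a nonzero subspace into itself, put
\[
m(L):=\lambda_{\min}(L_S)=\min_{\|y\|=1}\scal{y}{Ly}.
\]
This is a continuous function of $L$. With $B:=\Id-A$, we have
$\varphi_A(\varepsilon)=m\big((B+\varepsilon\Id)^{-1}\big)$.

\subsection{The main theorem}

\begin{theorem}[characterization I; {\cite[Theorem~4.13]{LSW}}]\label{t:main}
A matrix $A\in M_n(\RR)$ is conically averaged if and only if
$\varphi_A(\varepsilon)$ has a limit in $(0,+\infty]$ as
$\varepsilon\to0^+$. When this is so,
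\[
k(A)=\frac{1}{2\lim_{\varepsilon\to0^+}\varphi_A(\varepsilon)}.
\]
\end{theorem}

\begin{proof}
Put $B:=\Id-A$. If $B=0$, then $k(A)=0$ and
$\varphi_A(\varepsilon)=1/\varepsilon\to+\infty$. Assume $B\neq0$.

\emph{Case 1: $\scal{z}{Bz}<0$ for some $z$.}
Then \eqref{e:coco} fails for every $k>0$. For small $\varepsilon>0$, the
vector $y:=(B+\varepsilon\Id)z$ satisfies
$\scal{y}{(B+\varepsilon\Id)^{-1}y}=\scal{z}{Bz}+\varepsilon\|z\|^2<0$, so
$\varphi_A(\varepsilon)<0$. Both sides of the equivalence are false.

\emph{Case 2: $B$ is monotone.}
Write $B=0\oplus C$ as in Lemma~\ref{l:split}. Then
\[
(B+\varepsilon\Id)^{-1}=\varepsilon^{-1}\Id\oplus(C+\varepsilon\Id)^{-1}.
\]
The first block, if present, contributes only the eigenvalue
$1/\varepsilon\to+\infty$ to the symmetric part. The second block tends to
$C^{-1}$. Hence
\begin{equation}\label{e:limit}
\lim_{\varepsilon\to0^+}\varphi_A(\varepsilon)=m(C^{-1}).
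\end{equation}
Both sides of \eqref{e:coco} depend only on the component of $z$ in $Y$.
Writing that component as $C^{-1}y$ turns \eqref{e:coco} into
\[
(\forall y\in Y)\quad\|y\|^2\leq2k\scal{y}{C^{-1}y},
\qquad\text{that is,}\qquad 2k\,m(C^{-1})\geq1.
\]
Some $k>0$ satisfies this exactly when $m(C^{-1})>0$, and the least such $k$ is
$1/(2m(C^{-1}))$. By \eqref{e:limit}, this is the assertion.
\end{proof}

\subsection{Consequences}

The proof has identified the limit, so the modulus can be computed without it.

\begin{corollary}[formula without a limit]\label{c:free}
Let $A\neq\Id$ be conically averaged, and let $C$ be the restriction of $\Id-A$
to the orthogonal complement of the fixed points of $A$. Then
\[
k(A)=\frac{1}{2\lambda_{\min}\big((C^{-1})_S\big)}.
\]
\end{corollary}

\begin{proof}
Case 1 above is excluded, so \eqref{e:limit} applies.
\end{proof}

\begin{example}
For the matrix of \cite[Example~4.15]{LSW},
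\[
A=\begin{pmatrix}1&0&0\\0&\frac12&0\\0&\frac12&0\end{pmatrix},
\qquad
C=\begin{pmatrix}\frac12&0\\-\frac12&1\end{pmatrix},
\qquad
(C^{-1})_S=\begin{pmatrix}2&\frac12\\\frac12&1\end{pmatrix}.
\]
Here $\Id-A=0\oplus C$ is monotone and $m(C^{-1})=(3-\sqrt2)/2>0$. Thus
$k(A)=(3+\sqrt2)/7$.
\end{example}

The next two corollaries are the remaining characterizations from
\cite[Sections~4.4 and 6.2]{LSW}. In the language of cocoercive operators, the
first can already be found by combining
\cite[Corollary~4.9 and Proposition~5.1]{BWY}.

\begin{corollary}[characterization II]\label{c:two}
A matrix $A\in M_n(\RR)$ is conically averaged if and only if $\Id-A_S$ is
positive semidefinite and $\ker(\Id-A_S)\subseteq\ker(\Id-A)$. The inclusion
may be replaced by $\rank(\Id-A_S)=\rank(\Id-A)$.
\end{corollary}

\begin{proof}
The case $A=\Id$ is clear, and each condition requires $B:=\Id-A$ to be
monotone. So let $B=0\oplus C\neq0$ be as in Lemma~\ref{l:split}. We have seen
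that $A$ is conically averaged exactly when $m(C^{-1})>0$. Since
$\scal{Cz}{C^{-1}Cz}=\scal{z}{Cz}$ for $z\in Y$, this means that the positive
semidefinite mapping $C_S$ is invertible. As $B_S=0\oplus C_S$, that is
equivalent both to $\ker B_S\subseteq\ker B$ and to $\rank B_S=\rank B$.
\end{proof}

\begin{corollary}[characterization III]\label{c:three}
Theorem~\ref{t:main} remains true if the limit of $\varphi_A$ is replaced by
the limit of
$\psi_A(\alpha):=\lambda_{\min}\big(((\Id-\alpha A)^{-1})_S\big)$ as
$\alpha\to1^-$.
\end{corollary}

\begin{proof}
For $\alpha=1/(1+\varepsilon)$ we have
$\psi_A(\alpha)=(1+\varepsilon)\varphi_A(\varepsilon)$.
\end{proof}

\section{Angle between two subspaces}\label{s:angle}

Let $U$ and $V$ be subspaces of $\RR^n$, with orthogonal projections $P_U$ and
$P_V$. Their Dixmier and Friedrichs angles have cosines
\begin{align*}
c_D(U,V)&:=\max\{\scal{u}{v}\mid u\in U,\ v\in V,\ \|u\|\leq1,\ \|v\|\leq1\},\\
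c_F(U,V)&:=c_D\big(U\cap(U\cap V)^\perp,\,V\cap(U\cap V)^\perp\big).
\end{align*}
The angle formulae in \cite{LSW} rest on Theorem~\ref{t:main} and on the value
of $k(P_VP_U)$, which is quoted there from \cite{BBM}. We derive that value
here, so that the application is self-contained.

\subsection{The modulus of a product of two projections}

The following lemma is a form of the classical duality
$c_F(U,V)=c_F(U^\perp,V^\perp)$; see \cite{Deutsch}. The subspace $W$ also
appears in the recent proof of that duality by Bauschke, Khan and Moursi
\cite{BKM}.

\begin{lemma}\label{l:dual}
Put $W:=(\Id-P_V)(U)$. Then $c_D(U^\perp,W)=c_F(U,V)$.
\end{lemma}

\begin{proof}
The mapping $P_UP_V|_U$ is self-adjoint, with quadratic form $\|P_Vu\|^2$.
Choose an orthonormal basis $(u_i)$ of $U$ with $P_UP_Vu_i=t_iu_i$ and
$t_i\in[0,1]$. The $u_i$ with $t_i=1$ span $U\cap V$. Let $t$ be the largest
$t_i$ below $1$, with $t:=0$ if there is none. Since $P_V$ maps
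$U\cap(U\cap V)^\perp$ into $V\cap(U\cap V)^\perp$,
\[
c_F(U,V)^2=\max\{\|P_Vu\|^2\mid u\in U\cap(U\cap V)^\perp,\ \|u\|\leq1\}=t.
\]
For $u=\sum_ix_iu_i$ and $b:=u-P_Vu$, we have
$\|b\|^2=\sum_i(1-t_i)x_i^2$ and $P_Ub=\sum_i(1-t_i)x_iu_i$. Therefore
$\|P_{U^\perp}b\|^2=\sum_it_i(1-t_i)x_i^2$, and
\[
c_D(U^\perp,W)^2=\max\{\|P_{U^\perp}b\|^2\mid b\in W,\ \|b\|\leq1\}=t.
\qedhere
\]
\end{proof}

\begin{proposition}[{\cite[Corollary~3.3]{BBM}}]\label{p:BBM}
Suppose that $U\cap V\neq\RR^n$, and put $c:=c_F(U,V)$. Then
$k(P_VP_U)=(1+c)/(2+c)$.
\end{proposition}

\begin{proof}
Put $B:=\Id-P_VP_U$. As in the usual estimates for compositions of averaged
mappings \cite{OY}, write $Bz=a+b$, where $a:=z-P_Uz$ and
$b:=P_Uz-P_VP_Uz$. The components of $z$ in $U^\perp$ and $U$ can be chosen
independently, so $(a,b)$ ranges over all of $U^\perp\times W$. This space is
nonzero because $U\cap V\neq\RR^n$. By Pythagoras' theorem,
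\begin{equation}\label{e:pyth}
2\scal{z}{Bz}-\|Bz\|^2=\|z\|^2-\|P_VP_Uz\|^2=\|a\|^2+\|b\|^2.
\end{equation}
Thus \eqref{e:coco} says that
$(1-k)\|a+b\|^2\leq k(\|a\|^2+\|b\|^2)$ on $U^\perp\times W$. By
Lemma~\ref{l:dual},
\[
\|a+b\|^2\leq\|a\|^2+\|b\|^2+2c\|a\|\|b\|\leq(1+c)(\|a\|^2+\|b\|^2).
\]
Equality holds throughout for every pair if $c=0$, and for a pair of unit
vectors with $\scal{a}{b}=c$ if $c>0$. Hence \eqref{e:coco} is equivalent to
$(1-k)(1+c)\leq k$, that is, to $k\geq(1+c)/(2+c)$.
\end{proof}

\subsection{Dixmier and Friedrichs angles}

By definition, $c_F(\RR^n,\RR^n)=0$, and $c_D(U,V)=1$ whenever
$U\cap V\neq\{0\}$. The other cases are covered by the following result.

\begin{theorem}[angle formulae; {\cite[Sections~5 and 6.2]{LSW}}]
Suppose that $U\cap V\neq\RR^n$. Then
\[
c_F(U,V)=\frac{1}{2\ell-1}-1,
\quad\text{where}\quad
\ell:=\lim_{\varepsilon\to0^+}\varphi_{P_VP_U}(\varepsilon)
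=\lim_{\alpha\to1^-}\psi_{P_VP_U}(\alpha).
\]
If $U\cap V=\{0\}$, then $c_D(U,V)=c_F(U,V)$ and
$\ell=\lambda_{\min}\big(((\Id-P_VP_U)^{-1})_S\big)$.
\end{theorem}

\begin{proof}
Put $c:=c_F(U,V)$. Theorem~\ref{t:main}, Corollary~\ref{c:three} and
Proposition~\ref{p:BBM} show that both limits exist and that
$2\ell=(2+c)/(1+c)$. Solving for $c$ gives the formula. By \eqref{e:pyth},
$Bz=0$ forces $a=b=0$, that is, $z\in U\cap V$. So if $U\cap V=\{0\}$, then
$B=\Id-P_VP_U$ is invertible and $\ell=m(B^{-1})$. In that case $c_D=c_F$ by
definition.
\end{proof}

\begin{remark}
By \eqref{e:pyth}, the fixed points of $P_VP_U$ are exactly the points of
$U\cap V$. Corollary~\ref{c:free} therefore removes the limit from the
Friedrichs angle formula as well: $\ell=\lambda_{\min}((C^{-1})_S)$, where $C$
is the restriction of $\Id-P_VP_U$ to $(U\cap V)^\perp$.
\end{remark}

\end{document}
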